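# Sharp Detection Boundary for the Multivariate Composite Coefficient of Determination in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kong, Xia and Zhong (2018) measure the dependence between a $p$-vector and a $q$-vector by maximizing their composite coefficient of determination (CCD) over linear projections. We determine, with the exact constant, how large the projected CCD must be to be detectable. Suppose that the copula density of the relevant pair of projections has $\nu$ bounded derivatives, and that $d=p+q$ satisfies $n^{\gamma_0}\le d=o(n)$ for some $\gamma_0>1/(2\nu+1)$. The detection boundary is then $3d\log(n/d)/(\pi^2\nu n)$. Below it no test beats guessing, even with standard normal marginals. Above it an exhaustive-search test is consistent for all marginals with continuous projections, without any index model. The result follows from a more general boundary that also covers signals of constant size. We further find the exact limit of the maximized rank-based kernel estimator of CCD for independent normal vectors. With the usual polynomial bandwidths, this limit is positive when $d\asymp n/\log n$, and it can be arbitrarily close to one.

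**Keywords:** detection boundary, minimax lower bound, mutual information, projection pursuit, spurious dependence, test of independence.

## 1 Introduction

A dependence measure for two variables can be extended to two vectors by searching for their most dependent linear combinations. Kong, Xia and Zhong (2018), henceforth KXZ, did this for their composite coefficient of determination (CCD) and called the result MCCD. For scalar variables they proved that a kernel estimator of CCD is root-$n$ consistent, and that it retains signals of size $n^{-\tau}$, $\tau<1/2$, in variable screening. They gave no sampling theory for MCCD. We ask how far such guarantees can extend when the projections are unknown and the dimension grows.

CCD is the symmetrized form of the coefficient of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021). In fixed dimension, detection thresholds were studied by Auddy, Deb and Nandy (2021), kernel estimation by Azadkia and Dette (2026), and efficiency by Dette and Han (2026). Tsur, Goldfeld and Greenewald (2023) gave error bounds for estimating mutual information maximized over projections. In high dimensions, Du, Hu and Lepsveridze (2026) obtained sharp thresholds for linear Gaussian dependence. Barbier et al. (2019) and Damian et al. (2024) studied Gaussian single-index models with a fixed link.

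The closest work concerns what projection pursuit can find in Gaussian noise (Bickel, Kur and Nadler, 2018; Montanari and Zhou, 2022). For $p$ proportional to $n$, Montanari and Zhou showed that an attainable projected distribution has relative entropy at most $(p/n)\log(C/\varepsilon)$ after a perturbation at scale $\varepsilon$. They also gave a second-moment inner bound, which differs from this by a logarithmic factor.

We show that this logarithm is an unavoidable cost of testing, and we find its constant when both vectors are projected. Our results are as follows. Firstly, for independent normal vectors we compute the limit of the maximized kernel estimator of KXZ. It can report almost perfect dependence when $d/n\to0$, although every sample canonical correlation then tends to zero. Secondly, we obtain the exact detection boundary under a roughness bound on one pair of projections and the growth conditions (C1)–(C2) below. The lower bound applies to all tests, and the upper bound needs neither normality nor a model. Thirdly, for copula densities with three bounded derivatives and $n^{\gamma_0}\le d=o(n)$, $\gamma_0>1/7$, the boundary is $d\log(n/d)/(\pi^2n)$.

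Section 2 introduces the function that governs these results and treats the kernel estimator. Section 3 gives the detection boundaries, and Section 4 extends them to the $\alpha$-norm CCD. Proofs are in the Supplementary Material at the end.

## 2 Multivariate Composite Coefficient of Determination

### 2.1 Definition and relation to mutual information

Let $\mathbf u\in\mathbb R^p$ and $\mathbf v\in\mathbb R^q$, and put $d=p+q$. We assume throughout that all nontrivial projections of $\mathbf u$ and of $\mathbf v$ have continuous distribution functions. For unit vectors $a,b$, let $S,T$ be the probability integral transforms of $a^\top\mathbf u$ and $b^\top\mathbf v$. Write $F(t|s)=\Pr(T\le t\mid S=s)$ and $F^*(s|t)=\Pr(S\le s\mid T=t)$. With integrals over the unit square, set
$$\xi_1=6\iint\{F(t|s)-t\}^2\,ds\,dt=1-6\iint F(1-F),$$
and define $\xi_2$ in the same way from $F^*$. The measures of KXZ are
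$$CCD(a,b)=(\xi_1+\xi_2)/2,\qquad MCCD=\sup_{a,b}CCD(a,b).$$

For a copula density $c$, let $I(c)=\iint c\log c$ be its mutual information, and define
$$\Psi(z)=\sup\{\xi_1(c):I(c)\le z\},\qquad z\ge0.$$

**Lemma 1.**

1. *$\Psi$ is nondecreasing and concave, with $\Psi(0)=0$.*
2. *$\Psi(z)\le12z/\pi^2$, and $\Psi(z)/z\to12/\pi^2$ as $z\downarrow0$.*
3. *$1-1/\lfloor e^z\rfloor\le\Psi(z)\le1-6e^{-2-z}$.*

Property 2 is a form of the sharp transportation inequality for the uniform law (see Otto and Villani, 2000). We include a short proof.

### 2.2 Estimation of MCCD under independence

Let $(\mathbf u_i,\mathbf v_i)$, $i\le n$, be IID. We apply estimator (2.8) of KXZ to normalized ranks. For directions producing no ties, sort the sample by $a^\top\mathbf u_i$, and let $r_j$ be the rank of $b^\top\mathbf v$ for the $j$th sorted observation. With kernel $\varphi$ and bandwidth $h$, put
$$Y_j(t)=1\{r_j<nt\},\qquad H_{jl}=\frac{\varphi\{(j-l)/(nh)\}}{\sum_{k=1}^n\varphi\{(j-k)/(nh)\}}.$$
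Writing $|\cdot|_n^2$ for the mean square of an $n$-vector, the estimator of $\xi_1$ is
$$\hat\xi_1=1-\frac6{1-n^{-2}}\int_0^1|Y(t)-HY(t)|_n^2\,dt.$$
Define $\hat\xi_2$ symmetrically, and let $\widehat{MCCD}$ be the maximum of $(\hat\xi_1+\hat\xi_2)/2$ over these directions.

**Theorem 1.** *Let $\varphi$ be a symmetric density of bounded variation supported on $[-1,1]$. Suppose that $h\to0$, $nh^2\to\infty$, and*
$$p\log(1/h)/n\to\lambda_1,\qquad q\log(1/h)/n\to\lambda_2,\qquad0<\lambda_1+\lambda_2<\infty.$$
*If $\mathbf u$ and $\mathbf v$ are independent, then*
$$\widehat{MCCD}\le\tfrac12\{\Psi(\lambda_1)+\Psi(\lambda_2)\}+o_P(1).$$
*Equality holds if they are also standard normal.*

REMARK 1. Take $h\asymp n^{-2/7}$, the order used by KXZ, and $p=q\sim Cn/\log n$. For independent normal vectors the limit is $\Psi(2C/7)$, which approaches one exponentially fast in $C$. More generally, adding coordinates can only increase $\widehat{MCCD}$. For these vectors and the bandwidths of Theorem 1, it therefore tends to its true value zero if and only if $d\log(1/h)=o(n)$.

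## 3 MCCD-based Independence Testing

We measure the roughness of a projected pair by
$$R(a,b)=\iint\{\partial_sF(t|s)\}^2+\iint\{\partial_tF^*(s|t)\}^2,$$
with $R=\infty$ if these weak derivatives do not exist. Let $\mathcal A(m,\delta)$ consist of the laws for which **some** pair $(a,b)$ satisfies
$$CCD(a,b)\ge\delta,\qquad R(a,b)\le m^2\,CCD(a,b).$$
Thus $m$ bounds the typical frequency of the signal. The dependence in other directions is unrestricted.

The *risk* of a test against a class is its largest type I error over all independent laws plus its largest type II error over the class. We impose the following conditions.

(C1) $m\to\infty$ and $m\log^3n=o(d)$.

(C2) $d\log m=O(n)$ and $\log(n/d)=O(\log m)$.

The boundary will be
$$\delta_n=\frac12\left\{\Psi\Big(\frac{p\log m}n\Big)+\Psi\Big(\frac{q\log m}n\Big)\right\}.\tag{3.1}$$

To define the test, call $x(\mathbf u)=1+\#\{j<M:a^\top\mathbf u>t_j\}$ an *$M$-slicing*, where $t_1\le\dots\le t_{M-1}$. It is *balanced* if every label occurs between $n/(2M)$ and $2n/M$ times in the sample. For an $M$-slicing $x$ of $\mathbf u$ and a $K$-slicing $y$ of $\mathbf v$, let $\hat I(x,y)$ be the mutual information of their empirical contingency table. Maximizing this quantity over grids is familiar from Reshef et al. (2011).

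Take $M=\lceil m\log m\rceil$. Let $G_{1,K}$ be the maximum of $n\hat I(x,y)$ over balanced slicings, and $G^+_{1,K}$ the maximum over all slicings. Define $G_{2,K}$ and $G^+_{2,K}$ by interchanging $\mathbf u$ and $\mathbf v$. For an integer $K_0\ge2$ and $\kappa\in(0,1)$, put
$$\mathcal K=\{2K_0,4K_0,8K_0,\dots\}\cap[1,n],\qquad \tau_K=2d\log(enMK/d)+4MK\log(en).$$
The test rejects when
$$G_{1,K_0}>(p+\kappa d)\log m,\quad\text{or}\quad G_{2,K_0}>(q+\kappa d)\log m,\quad\text{or}\quad\max_{j\le2,\,K\in\mathcal K}G^+_{j,K}/\tau_K>1.\tag{3.2}$$

**Theorem 2.** *Assume (C1)–(C2), and fix $\varepsilon\in(0,1)$.*

1. *Every test has risk at least $1-o(1)$ against $\mathcal A(m,(1-\varepsilon)\delta_n)$. This remains true if both marginals are known to be standard normal.*
2. *For suitable constants $K_0$ and $\kappa$, the risk of test (3.2) against $\mathcal A(m,(1+\varepsilon)\delta_n)$ tends to zero.*

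REMARK 2. To interpret (3.1), note that specifying $a$ to accuracy $1/m$ takes about $p\log m$ nats. Each of the two regressions in CCD can use only the budget of its own predictor. The hard alternatives use both budgets at once, through copula densities of the form $f(Ls,t)\,g(Lt,s)$ with $L$ large.

Next we turn to conventional smoothness. For an integer $\nu\ge1$ and $B>0$, let $\mathcal H(\nu,B,\delta)$ consist of the laws for which some projected pair has $CCD(a,b)\ge\delta$ and a $C^\nu$ copula density whose partial derivatives of orders $1,\dots,\nu$ are bounded by $B$.

**Theorem 3.** *Fix $\nu$, $B$ and $\gamma_0>1/(2\nu+1)$, and let $n^{\gamma_0}\le d=o(n)$. Both conclusions of Theorem 2 hold for the classes $\mathcal H(\nu,B,(1\mp\varepsilon)\delta_n^*)$, where*
$$\delta_n^*=\frac3{\pi^2\nu}\,\frac dn\log\frac nd .$$
*The test uses $m=C_\nu(n/d)^{1/(2\nu)}$ for a constant $C_\nu$.*

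REMARK 3. The case $\nu=3$ is the copula analogue of condition (A2) of KXZ. For a signal of size $n^{-\tau}$, $0<\tau<1/2$, the critical dimension is then $d\sim\pi^2n^{1-\tau}/(\tau\log n)$. Theorem 3 also shows that MCCD cannot be estimated with error $o_P(\delta_n^*)$ uniformly over the null and these alternatives.

REMARK 4. Test (3.2) requires exhaustive search, and we do not claim that the boundary is attainable in polynomial time. Theorem 3 does not cover $d\le n^{1/(2\nu+1)}$.

## 4 Extension to the $\alpha$-norm CCD

For $\alpha>1$, put $r=1/(1-\alpha)$ and $\psi_\alpha(z)=\{z^r+(1-z)^r\}^{1/r}$, extended continuously to $[0,1]$. The directed coefficient obtained from (4.2) of KXZ is
$$\xi_{1,\alpha}=1-\iint\psi_\alpha\{F(t|s)\}\,ds\,dt\Big/\int_0^1\psi_\alpha(t)\,dt.$$
Let $CCD_\alpha$ be the average over the two directions, and let $\Psi_\alpha(z)=\sup\{\xi_{1,\alpha}(c):I(c)\le z\}$.

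**Theorem 4.** *Fix $\alpha>1$. Assume (C1), $p\log m/n\to\lambda_1$ and $q\log m/n\to\lambda_2$, with $0<\lambda_1+\lambda_2<\infty$. Consider the laws for which some pair has $CCD_\alpha(a,b)\ge\delta$ and $R(a,b)\le m^2$. Both conclusions of Theorem 2 hold for these classes, with boundary $\{\Psi_\alpha(\lambda_1)+\Psi_\alpha(\lambda_2)\}/2$.*

In this regime, therefore, the same test statistics are optimal for every $\alpha>1$.

## Supplementary Material: Proofs

Write $D=d\log m$ and $e_j(s)=\sqrt2\cos(\pi js)$. The symbol $|\cdot|$ denotes the Euclidean norm, and $C$ denotes constants independent of $n$ and of the underlying law. Besides standard facts (Pinsker's inequality, Sauer's lemma, symmetrization and Dudley's entropy bound), we use three results.

**(H)** (Haussler, 1995.) For any probability $\mu$ and $z\in(0,1]$, a class of sets of VC dimension at most $V$ has a $z$-net for $\mu(A\triangle A')$ of size at most $e(V+1)(2e/z)^V$.

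**(T)** (Talagrand, 1996, Theorem 1.4.) Let $X_i$ be independent and $Z=\sup_f\sum_if(X_i)$, over a countable class with $|f|\le B$. If $V\ge E\sup_f\sum_if(X_i)^2$, then
$$\Pr(|Z-EZ|\ge t)\le C\exp\{-t(CB)^{-1}\log(1+tB/V)\}.$$
In our application, rational slicing parameters give the same supremum.

**(LM)** (The first Lebedev–Milin inequality; Duren, 1983, Chapter 5.) For a finite real sum $g=\sum_{k\ge1}g_ke_k$, we have $\log\int_0^1e^g\le\frac12\sum_kkg_k^2$.

### S.1 Proof of Lemma 1

Place two copula densities side by side in the variable $s$, after rescaling them to widths $w$ and $1-w$. The result is a copula density, and both $I$ and $\xi_1$ combine affinely. This proves concavity, and the rest of property 1 is immediate.

Let $f$ be a density on $[0,1]$ with distribution function $F$ and coefficients $f_k=\int fe_k$. Parseval's identity in the sine basis gives
$$\int(F(t)-t)^2dt=\sum_kf_k^2/(\pi k)^2.\tag{S.1}$$
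Use $\int f\log f\ge\int fg-\log\int e^g$ with $g=\sum_{k\le N}f_ke_k/k$. By (LM), $\int f\log f\ge\frac12\sum_kf_k^2/k$. Applying this to $c(s,\cdot)$ and integrating over $s$ yields $\xi_1(c)\le12I(c)/\pi^2$. The density $1+\vartheta e_1(s)e_1(t)$ has $\xi_1=6\vartheta^2/\pi^2$ and $I\sim\vartheta^2/2$ as $\vartheta\to0$. This proves property 2.

The uniform density on $k$ equal diagonal squares has $I=\log k$ and $\xi_1=1-1/k$. Conversely, $F(T|S)$ is uniform when $(S,T)$ has density $c$. Jensen's inequality then gives
$$\iint F(1-F)\ge E\frac{F(T|S)\{1-F(T|S)\}}{c(S,T)}\ge e^{-2-I(c)}.$$
This proves property 3. ∎

In particular, $\Psi(z+z')\le\Psi(z)+12z'/\pi^2$, and $\delta_n\asymp D/n$ whenever $D=O(n)$.

### S.2 The information that slicings can find in noise

**Proposition 1.** *Fix $K\ge2$. If $m\to\infty$, $M=o(d)$ and $d=o(n)$, then $G_{1,K}\le p\log m+o_P(D)$, uniformly over independent laws.*

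*Proof.* Condition on the $\mathbf u_i$. Fix constants $B,C_0$ and put $r^2=C_0D$. Let $\mathcal W$ be the set of $n\times K$ arrays $W_{ik}=w(x_i,k)$ with $|W|\le r$, where $x_i=x(\mathbf u_i)$ for a balanced $M$-slicing $x$ and $w\in[-B,B]^{M\times K}$.

For any $K$-slicing $y$, let $\pi_k=\Pr\{y(\mathbf v)=k\}$, and define
$$Z(W,y)=\sum_i\Big\{W_{i,y(\mathbf v_i)}-\sum_k\pi_kW_{ik}\Big\},\qquad
\Lambda(W,y)=\sum_i\Big\{\log\sum_k\pi_ke^{W_{ik}}-\sum_k\pi_kW_{ik}\Big\}.$$
Put $\ell=Z-\Lambda$. Steps 1–3 show that
$$\sup_{W\in\mathcal W,\,y}\ell(W,y)\le p\log m+o_P(D).\tag{S.2}$$

*Step 1: covering numbers.* We claim that, for $z\in(0,1)$, $\mathcal W$ has a $zr$-net of log-cardinality at most
$$(p+M)\log M+Cd\log(e/z).\tag{S.3}$$
Balance implies $|w|\le r(2M/n)^{1/2}$. Cover this ball at relative radius $z$ by $(3/z)^{MK}$ of its points $w^0$. Replacing $w$ by the nearest $w^0$ moves $W$ by at most $2zr$.

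Fix $w^0$ and let $\omega_j=|w^0(j,\cdot)|^2+|w^0(j+1,\cdot)|^2$. For two slicings $x,x'$,
$$\sum_i|w^0(x_i,\cdot)-w^0(x_i',\cdot)|^2\le2\sum_{i}\sum_{j<M}\omega_j\,\big|1\{x_i>j\}-1\{x_i'>j\}\big|.$$
The weights on the pairs $(i,j)$ have total mass at most $4Mr^2$. The sets $\{(i,j):a^\top\mathbf u_i-t_j>0\}$ have VC dimension at most $p+M$. By (H) with radius $z^2/(8M)$, at most $e(p+M+1)(16eM/z^2)^{p+M}$ slicings suffice to approximate within a further $zr$. Moving the net points into $\mathcal W$ and rescaling $z$ gives (S.3).

A $K$-slicing is determined by $K-1$ half-spaces. So, for any probability $\mu$, (H) gives a $z$-net of slicings for $\mu(y\ne y')$ of log-cardinality at most $Cq\log(e/z)$.

*Step 2: net points.* Put $\eta=1/\log M$. Choose an $\eta r$-net $\mathcal W_0$, and an $\eta$-net $\mathcal Y_0$ under the law of $\mathbf v$. Their product has log-cardinality at most $p\log m+o(D)$. Since $Ee^{\ell(W,y)}=1$, a union bound proves (S.2) on $\mathcal W_0\times\mathcal Y_0$.

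*Step 3: oscillation.* Let $(W^0,y^0)$ be the net point for $(W,y)$. Each summand of $\Lambda$ is smooth in $(W_{i\cdot},\pi)$ and vanishes to second order at $W_{i\cdot}=0$. Hence
$$|\Lambda(W,y)-\Lambda(W^0,y^0)|\le C\eta r^2=o(D).$$
Now write
$$Z(W,y)-Z(W^0,y^0)=Z(W-W^0,y)+\{Z(W^0,y)-Z(W^0,y^0)\}.\tag{S.4}$$

Consider the first term. Given the $\mathbf v_i$, the vectors $\{(W-W^0)_{i,y(\mathbf v_i)}\}_{i\le n}$ have norm at most $\eta r$. They have $zr$-nets of log-cardinality at most $Cd\log(eM/z)$. Indeed, cover $W$ and $W^0$ by (S.3), and for each resulting difference $\Delta$ cover $y$ under the measure with weight proportional to $|\Delta_{i\cdot}|^2$ at $\mathbf v_i$. Symmetrization and Dudley's bound give
$$E\sup|Z(W-W^0,y)|\le C\eta r\{d\log(eM/\eta)\}^{1/2}=o(D).$$

The second term of (S.4) is bounded by $2K\max_\chi R_\chi$, where $\chi$ ranges over the columns of the arrays in $\mathcal W_0$ and
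$$R_\chi=\sup_A\Big|\sum_i\chi_i\{1_A(\mathbf v_i)-\Pr(\mathbf v\in A)\}\Big|.$$
Here $A$ ranges over differences of two slices with $\Pr(\mathbf v\in A)\le\eta$. This class has VC dimension at most $Cq$. Symmetrization, (H) and Dudley's bound give $ER_\chi\le C|\chi|\sqrt q=o(D)$. The same bound with weights $\chi_i^2$ gives
$$E\sup_A\sum_i\chi_i^2\{1_A(\mathbf v_i)-\Pr(\mathbf v\in A)\}^2\le2\eta r^2+CBr\sqrt q=o(D).$$
Apply (T) to $X_i=(i,\mathbf v_i)$. For each fixed $t>0$ we get $D^{-1}\log\Pr(R_\chi>tD)\to-\infty$, uniformly in $\chi$. There are only $e^{O(D)}$ columns, so $\max_\chi R_\chi=o_P(D)$. This proves (S.2).

*Step 4: mutual information.* Since $q=o(n)$, the uniform law of large numbers for VC classes shows that, with probability tending to one, every balanced $y$ has $\min_k\pi_k\ge1/(4K)$. Fix $\gamma\in(0,1)$. For balanced $x,y$, let $n_j$ be the size of slice $j$ and $Q_j$ the empirical law of $y$ in it. Choose
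$$w(j,k)=\log\{(1-\gamma)Q_{jk}/\pi_k+\gamma\}.$$
Its entries are bounded by a constant $B=B(K,\gamma)$, and $\sum_k\pi_ke^{w(j,k)}=1$. Concavity of the logarithm gives
$$\ell(W,y)\ge(1-\gamma)\sum_jn_jKL(Q_j\|\pi)\ge(1-\gamma)n\hat I(x,y).$$
Also $|w(j,k)|\le4K\gamma^{-1}|Q_{jk}-\pi_k|$, so Pinsker's inequality gives $|W|^2\le C_1\ell(W,y)$ with $C_1=C_1(K,\gamma)$.

Take $C_0=2C_1$. If $\ell(W,y)>2D$, set $W'=2DW/\ell(W,y)$. Then $W'\in\mathcal W$. Moreover $\ell(W',y)\ge2D$, because $\ell(\cdot,y)$ is concave and vanishes at zero. By (S.2), the probability that this happens for any $x,y$ tends to zero. Otherwise $W\in\mathcal W$, and (S.2) gives $(1-\gamma)G_{1,K}\le p\log m+o_P(D)$. Let $\gamma\downarrow0$. ∎

### S.3 Undetectable alternatives

Let $P_0=N(0,I_p)\otimes N(0,I_q)$, and let $\Phi$ be the standard normal distribution function. Given a copula density $c$, define
$$dP_{a,b}/dP_0=c\{\Phi(a^\top\mathbf u),\Phi(b^\top\mathbf v)\}.$$
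Under $P_{a,b}$ both vectors are standard normal and $(S,T)$ has density $c$. Put $\theta=(D/n)^{1/2}$, and let $L$ be an even integer nearest to $m/\log m$.

**Proposition 2.** *Suppose that $d,m\to\infty$, $D/n\to\lambda\in[0,\infty)$ and $p/d\to\beta$. For each $\gamma\in(0,1/2)$ there are copula densities $c=c_n$ such that:*

1. *$c-1$ is a combination of $O(1)$ functions $e_i(s)e_l(t)$, with $1\le i,l\le CL$ and coefficients $O(\theta)$;*
2. *the CCD of $c$ is at least $\{1-2\gamma-o(1)\}\delta_n$;*
3. *the average of $P_{a,b}^{\otimes n}$ over independent uniform unit vectors $a,b$ is within $o(1)$ of $P_0^{\otimes n}$ in total variation.*

When applying this result, we pass to subsequences along which $\lambda$ and $\beta$ exist.

*Proof. Step 1: construction.* We choose a copula density $f=1+\sum_{1\le j,k\le J}f_{jk}e_j(s)e_k(t)$, with $J$ fixed, coefficients $O(\theta)$ and values bounded away from zero, such that
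$$nI(f)\le\{1-\gamma+o(1)\}\beta D,\qquad\xi_1(f)\ge(1-2\gamma)\Psi(p\log m/n)-o(\theta^2).$$

- If $\beta=0$, take $f=1$.
- If $\lambda=0$, take $f=1+\{2(1-\gamma)\beta\}^{1/2}\theta e_1(s)e_1(t)$.
- If $\beta\lambda>0$, start from a near maximizer for $\Psi\{(1-\gamma)\beta\lambda\}\ge(1-\gamma)\Psi(\beta\lambda)$. Take cosine Fejér means in both variables and mix with a small multiple of $1$. These operations preserve the marginals, do not increase $I$, and approximate the density in $L^1$.

Choose $g$ likewise with $q$ and $1-\beta$. Extend both polynomials periodically and set
$$f_L(s,t)=f(Ls,t),\qquad g_L(s,t)=g(Lt,s),\qquad c=f_Lg_L.$$
The frequency pairs in $c-1$ have the forms $(jL,k)$, $(k,jL)$ and $(jL\pm k',j'L\pm k)$. For $L>2J$ these three groups are disjoint and contain no zero frequency. So $c$ is a copula density and property 1 holds. By (S.1), the cosine coefficients $c_{il}$ of $c$ satisfy $\xi_1(c)=6\pi^{-2}\sum c_{il}^2/l^2\ge\xi_1(f)$. Similarly $\xi_2(c)\ge\xi_1(g)$, which proves property 2.

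*Step 2: truncation.* The likelihood ratio of the sample is $A_{ab}B_{ab}$, where $A_{ab}=\prod_if_L(S_i,T_i)$ and $B_{ab}=\prod_ig_L(S_i,T_i)$. We have
$$\iint c\log f_L=I(f)+\iint(g_L-1)f_L\log f_L=I(f)+O(\theta^2/L).$$
The last equality follows by integrating by parts in $t$: the primitive of $g_L-1$ is $O(\theta/L)$ and vanishes at both endpoints, while $\partial_t(f_L\log f_L)=O(\theta)$.

Since $\log f_L=O(\theta)$, the variance of $\log A_{ab}$ is $O(D)$. The same reasoning applies to $B_{ab}$. Therefore the event
$$\mathcal E_{ab}=\{\log A_{ab}\le(1-\gamma/2)\beta D,\ \ \log B_{ab}\le(1-\gamma/2)(1-\beta)D\}$$
has $P_{a,b}^{\otimes n}$-probability tending to one. Let $\bar Q$ be the average of $A_{ab}B_{ab}1_{\mathcal E_{ab}}$ over $a,b$. Then $E_0\bar Q\to1$, so property 3 follows once we show $E_0\bar Q^2\le1+o(1)$.

*Step 3: decorrelation.* For $Z\sim N(0,1)$, let $U_\rho\psi(z)=E\psi(\rho z+\sigma Z)$, where $\sigma^2=1-\rho^2$. This is a contraction of Gaussian $L^2$. We claim that
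$$\|U_\rho(e_j\circ\Phi)\|_2\le C(j\sigma)^{-1/3}.\tag{S.5}$$
Substitute $s=\Phi(z)$ and integrate by parts. This shows that the integral of $e_j\circ\Phi$ over any subinterval of $[-z_0,z_0]$ is at most $C/\{j\Phi'(z_0)\}$ in absolute value. A normal density with standard deviation $\sigma$ has total variation at most $1/\sigma$. So the restriction of $e_j\circ\Phi$ to $[-z_0,z_0]$ contributes at most $C/\{j\sigma\Phi'(z_0)\}$ to (S.5). The remainder has norm at most $C\Phi'(z_0)^{1/2}$. Choose $\Phi'(z_0)=(j\sigma)^{-2/3}$; the claim is trivial when $j\sigma$ is bounded.

From now on fix $\sigma=L^{-1+\gamma/4}$, $\rho_0=(1-\sigma^2)^{1/2}$ and $\zeta=L^{-\gamma/12}$. The left side of (S.5) is at most $C\zeta$ when $|\rho|\le\rho_0$ and $j\ge L/2$. Also $n\theta^2\zeta=o(d)$.

*Step 4: second moment.* Let $(\tilde a,\tilde b)$ be an independent copy of $(a,b)$, and put $\rho=a^\top\tilde a$ and $\rho'=b^\top\tilde b$. Identify functions on the unit square with functions of two normal variables through $\Phi$. Then
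$$E_0\{\psi_1(S,T)\psi_2(\tilde S,\tilde T)\}=\langle\psi_1,(U_\rho\otimes U_{\rho'})\psi_2\rangle.$$
If $\beta>0$, the Beta$\{(p-1)/2,1/2\}$ law of $1-\rho^2$ gives
$$\Pr(|\rho|>\rho_0)\le\sigma^{p-1}=\exp\{-(1-\gamma/4)\beta D+o(D)\}.\tag{S.6}$$
The analogous bound holds for $\rho'$ if $\beta<1$.

Suppose first that $0<\beta<1$. On $\{|\rho|>\rho_0,\ |\rho'|\le\rho_0\}$, replace $A_{\tilde a\tilde b}$ by its truncation level and drop the indicators. What remains is
$$E_0(A_{ab}B_{ab}B_{\tilde a\tilde b})=\{1+\langle c-1,(U_\rho\otimes U_{\rho'})(g_L-1)\rangle\}^n\le e^{Cn\theta^2\zeta}=e^{o(d)}.$$
By (S.6), this region contributes at most $\exp\{-\gamma\beta D/4+o(D)\}\to0$ to $E_0\bar Q^2$. The symmetric region is treated in the same way. When both $|\rho|$ and $|\rho'|$ exceed $\rho_0$, use both truncation levels. The contribution is then at most $\exp\{-\gamma D/4+o(D)\}$.

For the remaining region, expand $c-1$ in orthonormal Hermite polynomials, with coefficients $h_{il}$. Only $i,l\ge1$ occur, because $c$ has uniform marginals. Every cosine term of $c-1$ has one frequency at least $L/2$. Hence
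$$\langle c-1,(U_\rho\otimes U_{\rho'})(c-1)\rangle=\sum h_{il}^2\rho^i\rho'^{\,l}\le\frac{|\rho\rho'|}{\rho_0^2}\sum h_{il}^2\rho_0^{i+l}\le C|\rho\rho'|\theta^2\zeta.$$
This region contributes at most $E\exp\{o(d)(\rho^2+\rho'^2)\}$. The even moments of $\sqrt p\,\rho$ are bounded by those of a standard normal variable, so $Ee^{t\rho^2}\le(1-2t/p)^{-1/2}$ for $0\le t<p/2$. Since $p\asymp q\asymp d$, the contribution is at most $1+o(1)$.

If $\beta=1$, then $c=f_L$. The region $|\rho|>\rho_0$ is negligible by truncation and (S.6). Since $L$ is even, $c(1-s,t)=c(s,t)$, so only even $i\ge2$ occur in the Hermite expansion. For $|\rho|\le\rho_0$ and any $\rho'$, the Hermite sum is thus at most $(\rho/\rho_0)^2\sum h_{il}^2\rho_0^i\le C\rho^2\theta^2\zeta$. We conclude as before. The case $\beta=0$ is symmetric. ∎

### S.4 Proof of Theorem 1

Take $m=1/h$. Then $m=o(\sqrt n)$ and $d\asymp n/\log m$, so both propositions apply. The entries of $H$ are $O\{1/(nh)\}$, its operator norm is bounded, and adjacent rows differ by $O\{1/(nh)\}$ in $\ell^1$.

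*Upper bound.* Let $\Pi$ average over $M$ consecutive blocks of nearly equal size. Within a block, $HY(t)$ varies by $O\{1/(Mh)\}=o(1)$. Hence, uniformly in $a,b,t$,
$$|Y-HY|_n\ge|Y-\Pi HY|_n-o(1)\ge|Y-\Pi Y|_n-o(1).$$
Let $\hat F(t|s)$ be the mean of $Y(t)$ over the block containing index $\lceil ns\rceil$. Then $\int|Y-\Pi Y|_n^2\,dt=\iint\hat F(1-\hat F)$.

Cross-classify the blocks with $K$ nearly equal groups of consecutive ranks $r_j$. Let $\hat c$ be the piecewise constant copula density of this table, with cell widths equal to the marginal frequencies. Then $I(\hat c)\le G_{1,K}/n$. In each cell, $\hat F$ and the conditional distribution function of $\hat c$ lie between the same two cumulative frequencies. Their $L^1$ distance is therefore at most $2/K$. It follows that
$$\max_{a,b}\hat\xi_1\le\Psi(G_{1,K}/n)+12/K+o(1).$$
Apply Proposition 1, let $K\to\infty$, and repeat for $\hat\xi_2$.

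*Lower bound.* Work under $P_{a,b}$ from Proposition 2, and order the observations so that $S_1<\dots<S_n$. Replace $Y_j(t)$ by $Y^\circ_j(t)=1\{T_j<t\}$. This changes $o_P(n)$ coordinates, uniformly in $t$, so it changes $\hat\xi_1$ by $o_P(1)$.

Given the $S_j$, the $Y_j^\circ(t)$ are independent with means $F(t|S_j)$. The conditional variance of $(HY^\circ)_j$ is $O\{1/(nh)\}$. Its bias is at most $CL(S_{j+\lfloor nh\rfloor}-S_{j-\lfloor nh\rfloor})$, with indices truncated to $[1,n]$. The average of this bound over $j$ is $O(Lh)=o(1)$. Consequently
$$\int|Y^\circ-HY^\circ|_n^2\,dt=\frac1n\sum_j\int\{Y_j^\circ(t)-F(t|S_j)\}^2dt+o_P(1)=\frac{1-\xi_1(c)}6+o_P(1).$$
The same holds in the other direction. Thus $\widehat{MCCD}\ge(1-2\gamma)\delta_n-o_P(1)$ under $P_{a,b}$, uniformly in $a,b$. Property 3 of Proposition 2 transfers this bound to $P_0$. Let $\gamma\downarrow0$. ∎

### S.5 Proof of Theorem 2

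*Part 1.* Use Proposition 2 with $\gamma=\varepsilon/3$. Its alternatives have $R(a,b)=O(L^2\theta^2)=o(m^2\delta_n)$, so they belong to $\mathcal A(m,(1-\varepsilon)\delta_n)$ for large $n$. Property 3 gives the claim.

*Part 2: type I error.* Proposition 1 handles the first two events in (3.2). For the third, condition on the $\mathbf u_i$ and on the unordered $\mathbf v_i$. The pairing is then a uniform permutation. For fixed slicings, a table $(N_{jk})$ has probability
$$\prod_j\frac{N_{j\cdot}!}{\prod_kN_{jk}!}\Big/\frac{n!}{\prod_kN_{\cdot k}!}\le(n+1)^Ke^{-n\hat I},$$
and there are at most $(n+1)^{MK}$ tables.

Apply Sauer's lemma to the sets of pairs $(i,j)$ in Step 1 of Proposition 1. The logarithm of the number of labelings by $M$-slicings is at most $d\log(enM/d)+M\log(en)$, and similarly for $K$-slicings. Hence $\Pr(G^+_{j,K}>\tau_K)\le(en)^{-MK}$. The sum over $j$ and $K$ tends to zero.

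*Part 2: type II error.* Take $(a,b)$ as in the definition of the alternative. Let $x$ and $y_K$ slice its projections at equally spaced population quantiles. Both $x$ and $y_{K_0}$ are balanced with probability tending to one, by Chernoff's bound and $M\log M=o(n)$. Let $c_K\le K$ be the piecewise constant copula density of the population table, and put $I_K=I(c_K)$.

For fixed $\gamma\in(0,1)$ we have, uniformly in the law and in the deterministic choice of $K$,
$$n\hat I(x,y_K)\ge(1-\gamma)nI_K-O_P\big[\{nI_K\log(eK)\}^{1/2}+M+K\big].\tag{S.7}$$
To see this, write $\hat I$ as the divergence of the empirical table from the uniform table, minus the divergences of its two marginals from uniformity. The latter two have total expectation at most $(M+K)/n$. The former is at least the sample mean of $w=\log\{(1-\gamma)c_K+\gamma\}$, because $\iint e^w=1$. We have $Ew\ge(1-\gamma)I_K$. Also $Ew^2\le C\log(eK)I_K$, since
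$$z\log^2\{(1-\gamma)z+\gamma\}\le C\log(eK)(z\log z-z+1),\qquad0\le z\le K.$$
Chebyshev's inequality now gives (S.7).

Taking $\gamma=\kappa/4$ in (S.7), we see that the test rejects with probability tending uniformly to one unless
$$nI_{K_0}\le(p+2\kappa d)\log m,\qquad nI_K\le4\tau_K\quad(K\in\mathcal K),\tag{S.8}$$
and the analogous inequalities hold with $\mathbf u$ and $\mathbf v$ interchanged. We show that these inequalities are incompatible with the alternative.

Put $\|\psi\|^2=6\iint\psi^2$. Let $F_\infty(t|s)$ be the average of $F(t|\cdot)$ over the interval of length $1/M$ containing $s$. Let $F_K$ be its linear interpolant in $t$ at the points $k/K$, which is the conditional distribution function of $c_K$. Then
$$\|F-F_\infty\|^2\le\frac{6R(a,b)}{\pi^2M^2},\qquad\|F_\infty-F_K\|^2\le\frac6K,\qquad\|F_{2K}-F_K\|^2\le\frac{I_{2K}}K.\tag{S.9}$$
The first bound is Poincaré's inequality, and the second follows from monotonicity in $t$. For the third, let $P_1,\dots,P_{2K}$ be the conditional probabilities in one row of the table. On the $k$th interval of length $1/K$, the difference $F_{2K}-F_K$ is a tent of height $|P_{2k-1}-P_{2k}|/2$. Its squared integral over $t$ is $\sum_k(P_{2k-1}-P_{2k})^2/(12K)$. Pinsker's inequality bounds this by $KL(P\|\text{uniform})/(6K)$, and averaging over rows gives the claim.

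By (C2), $\tau_K\le CD\log K+4MK\log(en)$. Telescoping (S.9) over $\mathcal K$ and using (S.8), we obtain
$$\xi_1^{1/2}\le\Psi\Big(\frac{p\log m}n\Big)^{1/2}+C\theta\Big\{\kappa^{1/2}+\Big(\frac{\log K_0}{K_0}\Big)^{1/2}\Big\}+C\Big(\frac{M\log^3n}n\Big)^{1/2}+\frac{CCD(a,b)^{1/2}}{\log m}.$$
The third term is $o(\theta)$ by (C1). Combine this with the analogous bound for $\xi_2$, using the triangle inequality in $\mathbb R^2$ and $\delta_n\asymp\theta^2$. For small $\kappa$, large $K_0$ and large $n$, the result is $CCD(a,b)\le(1+\varepsilon/2)\delta_n$. This is a contradiction. ∎

### S.6 Proof of Theorem 3

Put $\mu=(n/d)^{1/(2\nu)}$ and $m=C_\nu\mu$. Conditions (C1)–(C2) hold and $D/n\to0$. Lemma 1 gives $\delta_n\sim6D/(\pi^2n)\sim\delta_n^*$.

The densities of Proposition 2 have derivatives of orders $1,\dots,\nu$ bounded by $C\theta L^\nu=O\{(\log m)^{1/2-\nu}\}=o(1)$. They therefore satisfy the smoothness requirement for large $n$, which proves the lower bound.

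For the upper bound, use the standard interpolation inequality on $[0,1]$,
$$\|\psi'\|_2^2\le C\{\mu^2\|\psi\|_2^2+\mu^{2-2\nu}\|\psi^{(\nu)}\|_2^2\},\qquad\mu\ge1.$$
Apply it to $F(t|\cdot)-t$ and $F^*(s|\cdot)-s$, and integrate. This gives $R(a,b)\le C\mu^2\{CCD(a,b)+B^2d/n\}$. Since $d/n=o(\delta_n^*)$, a large $C_\nu$ ensures that $\mathcal H(\nu,B,(1+\varepsilon)\delta_n^*)\subset\mathcal A(m,(1+\varepsilon/2)\delta_n)$ for large $n$. Theorem 2 completes the proof. ∎

### S.7 Proof of Theorem 4

The assumptions imply (C2). The function $\psi_\alpha$ is continuous and strictly concave on $[0,1]$. So $\xi_{1,\alpha}$ is positive under dependence and uniformly continuous as a function of $F$ in $L^2$. The argument of S.1 shows that $\Psi_\alpha$ is concave. It is continuous at zero by Lemma 1, and hence continuous everywhere.

For the upper bound, the type I error is unchanged, and we may again assume (S.8). By (S.9), $\|F-F_{K_0}\|\le(6/K_0)^{1/2}+o(1)$. Thus $\xi_{1,\alpha}$ exceeds $\Psi_\alpha(\lambda_1)$ by at most an arbitrarily small amount when $\kappa$ is small and $K_0$ and $n$ are large. The same holds in the other direction, which contradicts the alternative.

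For the lower bound, choose $f$ and $g$ in Proposition 2 from near maximizers for $\Psi_\alpha$. The proof of property 3 is unchanged, and $R(a,b)=O(L^2)\le m^2$. Every term of $c-f_L$ has $t$-frequency at least $L/2$. The conditional distribution functions of $c$ and $f_L$ therefore differ by $O(1/L)$, so $\xi_{1,\alpha}(c)\to\xi_{1,\alpha}(f)$. The other direction is symmetric. ∎
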